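# A Simple Proof That Online Linearized Bregman Iteration Is Bias Free

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof that online linearized Bregman iteration (OLBI), the sparse least-mean-square (LMS) filter of Hu and Chklovskii, is bias free. Because shrinkage differs from the identity by a bounded function, the mean weights obey the standard LMS recursion up to a telescoping term. It follows in a few lines that their time average converges to the true weights, on twice the original range of step sizes. We show by example that the ordinary limit may fail to exist for wide-sense stationary input, and we prove that it exists on the whole range for a class of i.i.d. inputs that includes Gaussian ones. We also prove a corrected form of the steady state mean-square deviation (MSD) formula.**

## I. Introduction

In system identification, an unknown weight vector $w_*\in\mathbb R^n$ must be learned from inputs $x_k$ and noisy outputs $f_k=w_*^Tx_k+\varepsilon_k$. The classical tool is the LMS filter [1]. For sparse $w_*$, Hu and Chklovskii [2] introduced OLBI, which starts from $m_1=w_1=0$ and iterates

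$$m_{k+1}=m_k+\delta(f_k-w_k^Tx_k)x_k,\qquad w_{k+1}=\operatorname{shrink}(m_{k+1}).\tag{1}$$

Here $\delta$ is the step size, and $\operatorname{shrink}(a)=\operatorname{sgn}(a)\max(|a|-\gamma,0)$ acts on each component with threshold $\gamma\ge0$.

Their main result, Theorem 1 of [2], states that shrinkage causes no bias: for wide-sense stationary input, $E[w_k]\to w_*$ whenever $0<\delta<1/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $C=E[x_kx_k^T]$. Their argument represents shrinkage by a random, time-varying gain matrix.

Here, we represent shrinkage by a bounded additive term, so that only the fixed symmetric matrix $I-\delta C$ appears. Under the assumptions used in [2], and for all $0<\delta<2/\lambda_{\max}$, this shows at once that $E[w_k]$ converges to $w_*$ in time average and can have no other limit.

The existence of the ordinary limit is false in the stated generality, so that part of the theorem needs an extra hypothesis. We prove it, again for all $0<\delta<2/\lambda_{\max}$, for i.i.d. data whose input has a density with the origin in its support. This includes the Gaussian input model of [2].

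Section II derives the recursion on which the proof rests, and Section III relates it to earlier work. Section IV contains the convergence results, including one for the MSD. Section V shows why the original statements must be amended, and Section VI concludes.

## II. Derivation of the Mean Recursion

We assume that $C=E[x_kx_k^T]$ does not depend on $k$ and that $E[\varepsilon_k]=0$. As in the proof in [2], $x_k$, $\varepsilon_k$ and $w_k$ are mutually independent. We take $C$ to be positive definite, which is implicit in [2], since otherwise $w_*$ is not identifiable. The Euclidean norm is denoted by $\|\cdot\|$.

In terms of the misalignment $\xi_k=w_k-w_*$, the update is $m_{k+1}=m_k+\delta(\varepsilon_k-\xi_k^Tx_k)x_k$. By independence and induction every $m_k$ is integrable, and

$$E[m_{k+1}]-E[m_k]=-\delta C\,E[\xi_k].\tag{2}$$

For standard LMS, $m_k=w_k$ and (2) is a closed recursion. For OLBI, we write

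$$m_k=w_k+c_k,\qquad c_k=\operatorname{clip}(m_k),\qquad \|c_k\|\le\gamma\sqrt n,\tag{3}$$

where clip truncates each component to $[-\gamma,\gamma]$. Substituting (3) into (2) gives

$$E[\xi_{k+1}]=(I-\delta C)E[\xi_k]-E[c_{k+1}-c_k].\tag{4}$$

This is the LMS recursion, driven by the increments of a bounded sequence.

## III. Comparison with Other Analyses

The proof in [2] writes $w_{k+1}-w_k=Q_k(m_{k+1}-m_k)$, with $Q_k$ diagonal, and deduces $E[\xi_{k+1}]=(I-\delta E[Q_k]C)E[\xi_k]$. This leaves two gaps. First, $Q_k$ depends on $x_k$, $\varepsilon_k$ and $m_k$, so the expectation need not factor. Second, the entries of $E[Q_k]$ have no positive lower bound, so the bound on the spectral radius does not give convergence. Neither difficulty arises in (4).

The ingredients of our argument are known. The splitting (3) is used in [3] to identify the limit of the deterministic linearized Bregman iteration. Telescoping the update to control a time average goes back to [4] and appears for a thresholding network in [5]. Its stationary form, that the mean gradient vanishes, is used in [6].

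The closest result is due to Flammarion and Bach [7], whose analysis of dual averaging covers OLBI. They prove mean-square convergence of the averaged weights for i.i.d. data with bounded kurtosis, under a step size restriction that scales inversely with the dimension. Upper bounds on the mean-square error of the related sparse Kaczmarz method are given in [8, 9]. These analyses require mean-square stability, which can fail well inside the range $\delta<1/\lambda_{\max}$ (Section V-B). Equation (4) does not require it.

## IV. Convergence Analysis

### A. Mean performance

**Theorem 1.** Let $0<\delta<2/\lambda_{\max}$.

(a) Under the assumptions of Section II,

$$\frac1t\sum_{k=1}^tE[w_k]=w_*+O(1/t).$$

In particular, if $E[w_k]$ has a limit, that limit is $w_*$.

(b) Suppose also that the pairs $(x_k,\varepsilon_k)$ are i.i.d., that $x_k$ has a density, and that $\Pr(\|x_k\|\le r)>0$ for every $r>0$. Then $\lim_{k\to\infty}E[w_k]=w_*$.

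**Proof.** The symmetric matrix $I-\delta C$ has norm $\rho<1$. Hence (4) yields

$$\limsup_{k\to\infty}\|E[\xi_k]\|\le\frac1{1-\rho}\,\limsup_{k\to\infty}\|E[c_{k+1}-c_k]\|.\tag{5}$$

Since $c_k$ is bounded, so are $E[\xi_k]$ and $E[m_k]$. Summing (2), we find

$$\sum_{k=1}^tE[\xi_k]=-(\delta C)^{-1}E[m_{t+1}]=O(1),\tag{6}$$

which proves (a). In case (b), the right side of (5) is zero by the following lemma. ∎

**Lemma 1.** For data as in Theorem 1(b) and any $\delta>0$, $E[c_{k+1}-c_k]\to0$.

The reason is that a very small input followed by an ordinary one looks like a single step, so the filter cannot sustain an oscillation. The second step below is a form of the zero-two law of Ornstein and Sucheston [10], proved by binomial averaging in the manner of Foguel [11].

**Proof.** The sequence $m_k$ is a Markov chain. Let $P$ be its transition kernel, and let $\mathrm{TV}\in[0,1]$ denote total variation distance.

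*Step 1: The laws after one and two steps overlap.* For $a,z\in\mathbb R^n$ and $e\in\mathbb R$, let $\nu_{a,e,z}$ be the law of $a+\delta(e-z^Tx)x$, where $x$ is distributed as the input. If $(e,z)\ne0$, this function of $x$ has Jacobian $\delta^n(e-z^Tx)^{n-1}(e-2z^Tx)$, which is nonzero almost everywhere.

It follows that $\nu_{a,e,z}$ is continuous in total variation at such parameters (see [12] for general results of this kind). Indeed, up to an arbitrarily small $L^1$ error, the density of $x$ is a finite sum of continuous functions, each compactly supported in a ball on which the map is a diffeomorphism for all nearby parameters. The change of variables formula gives continuity for each of these functions, and taking images does not enlarge the error.

By compactness of $\{|e|+\|z\|=1\}$ and scaling, there is therefore an $r\in(0,\delta]$ such that

$$\mathrm{TV}(\nu_{a,e,z'},\nu_{0,e,z})\le\tfrac12\quad\text{whenever}\quad\|z'-z\|\le\|a\|\le r(|e|+\|z\|).\tag{7}$$

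For $(e,z)=0$ this is trivial.

Now start from any state $m$, with misalignment $z$, and feed in two samples, $(x',\varepsilon')$ and then $(x,\varepsilon)$. Let $a=\delta(\varepsilon'-z^Tx')x'$ be the first displacement and $z'$ the resulting misalignment. Given $x',\varepsilon',\varepsilon$, the total displacement has law $\nu_{a,\varepsilon,z'}$. If the first sample is skipped, it has law $\nu_{0,\varepsilon,z}$.

Since shrinkage is 1-Lipschitz, (7) applies on the event $\{\delta\|x'\|\le r,\ |\varepsilon'|\le|\varepsilon|\}$. This event has a probability $2\tau>0$ that does not depend on $m$. Thus $\mathrm{TV}(P(m,\cdot),P^2(m,\cdot))\le1-\tau$, so both laws dominate a common nonnegative measure $V$ of mass $\tau$.

*Step 2: Overlap excludes oscillation.* Put $L=(I+P)/2$. The law $P^2(m,\cdot)$ dominates both $V$ and $VP$, so $P^2(m,\cdot)-VL$ is a nonnegative measure of mass $1-\tau$. As $m$ is arbitrary, every bounded measurable $g$ satisfies

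$$\|P^2g\|_\infty\le\tau\|Lg\|_\infty+(1-\tau)\|g\|_\infty.\tag{8}$$

Let $q(h)$ be the limit of the nonincreasing sequence $\|P^kh\|_\infty$. Taking $g=P^kh$ in (8) and letting $k\to\infty$ gives $q(h)\le q(Lh)$. By iteration, $q(h)\le\|L^jh\|_\infty$ for every $j$.

Choose $h=(P-I)\operatorname{clip}$. In the expansion

$$L^j(P-I)=2^{-j}\sum_{i=0}^{j+1}\left[\binom j{i-1}-\binom ji\right]P^i,$$

the absolute values of the coefficients sum to $2^{1-j}\binom j{\lfloor j/2\rfloor}\to0$. Hence $q(h)=0$, and $E[c_{k+1}-c_k]=(P^{k-1}h)(0)\to0$. ∎

This completes the proof of the main theorem. The remaining results are supplements to it.

**Remark.** For smaller steps, Theorem 1(b) holds for i.i.d. data without the density and support conditions. Suppose the noise has finite variance and also $\delta<2/\Lambda$, where $\Lambda<\infty$ is the largest eigenvalue of $E[(x^TC^{-1}x)xx^T]$. For inputs with independent random signs as entries, $\Lambda=n$.

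Let $(m'_k,w'_k)$ be a run that receives one extra sample before time 1 and the same data afterwards, so that $w'_k$ is distributed as $w_{k+1}$. Put $v_k=m_k-m'_k$ and $\eta_k=w_k-w'_k$. Then $v_{k+1}=v_k-\delta x_kx_k^T\eta_k$. Also $v_k^T\eta_k\ge\|\eta_k\|^2$, because shrinkage is nondecreasing and 1-Lipschitz in each component. In the $C^{-1}$ norm used in [7],

$$E[v_{k+1}^TC^{-1}v_{k+1}]\le E[v_k^TC^{-1}v_k]-\delta(2-\delta\Lambda)E\|\eta_k\|^2.$$

Thus $E\|\eta_k\|^2\to0$, and so $E[\xi_{k+1}]-E[\xi_k]\to0$. For fixed $J$, this gives $J\,E[\xi_k]=\sum_{j=0}^{J-1}E[\xi_{k+j}]+o(1)$. By (6), the sum is bounded independently of $J$ and $k$, so $E[\xi_k]\to0$.

### B. Steady state mean-square deviation

Let the inputs now be i.i.d. $N(0,\sigma_x^2I)$, the model whose fourth moments are used in [2, Eq. (38)]. Let the noise be i.i.d. and independent of the input. We assume that $\varepsilon_k/\sigma_\varepsilon$ has a fixed law with zero mean, unit variance and finite third absolute moment. Write $\mu=\delta\sigma_x^2$, $s=\|w_*\|_0$ and $D_k=E\|\xi_k\|^2$.

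The MSD formula in [2] is derived by postulating that zero taps rarely leave zero and nonzero taps rarely reach it. We replace this postulate by the limit $\sigma_\varepsilon\to0$. By scaling, this amounts to making the threshold and the nonzero taps large compared with the noise.

**Theorem 2.** If $\gamma>0$ and $0<\mu<2/(n+2)$, then $D_\infty=\lim_{k\to\infty}D_k$ exists and is at most the LMS value $\delta\sigma_\varepsilon^2n/(2-\mu(n+2))$. As $\sigma_\varepsilon\to0$ with the other parameters fixed,

$$D_\infty=\frac{\delta\sigma_\varepsilon^2\,s}{2-\mu(s+2)}+o(\sigma_\varepsilon^2).\tag{9}$$

**Proof.** We apply the usual energy balance of adaptive filtering [13] to $m_k$. For fixed vectors $v$ and $\eta$, the Gaussian fourth moments give

$$E(v_i-\delta x_ix^T\eta)^2=v_i^2-2\mu v_i\eta_i+\mu^2(\|\eta\|^2+2\eta_i^2).\tag{10}$$

With $\kappa=\mu(2-\mu(n+2))>0$, summing over $i$ yields

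$$E\|v-\delta xx^T\eta\|^2\le\|v\|^2-\kappa\|\eta\|^2\quad\text{if } v^T\eta\ge\|\eta\|^2.\tag{11}$$

*Step 1: A moment bound.* Let $y_k$ be $m_k$ minus its nearest point in the box $\{m:\operatorname{shrink}(m)=w_*\}$. For a zero tap, $\xi_{k,i}=y_{k,i}$. For a nonzero tap, $\xi_{k,i}=\theta y_{k,i}$ with $|w_{*,i}|/(|w_{*,i}|+2\gamma)\le\theta\le1$, and $\theta=1$ if $|y_{k,i}|\le|w_{*,i}|$. Hence $y_k^T\xi_k\ge\|\xi_k\|^2\ge\alpha^2\|y_k\|^2$ for a constant $\alpha>0$.

Measuring $m_{k+1}$ from the point of the box nearest to $m_k$, we get

$$\|y_{k+1}\|\le A_k\|y_k\|+\delta|\varepsilon_k|\|x_k\|,\qquad A_k=\frac{\|y_k-\delta x_kx_k^T\xi_k\|}{\|y_k\|},$$

with $A_k=0$ if $y_k=0$. By (11), $E[A_k^2\mid m_k]\le1-\kappa\alpha^2$. Also $E[A_k^3\mid m_k]\le B$, where $B=E(1+\delta\|x\|^2)^3$. By Hölder's inequality,

$$E[A_k^p\mid m_k]\le(1-\kappa\alpha^2)^{3-p}B^{p-2}<1$$

for some $p\in(2,3)$ independent of $\sigma_\varepsilon$. Minkowski's inequality then gives

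$$\limsup_{k\to\infty}E\|y_k\|^p=O(\sigma_\varepsilon^p).\tag{12}$$

*Step 2: The steady state.* We use the Krylov–Bogolyubov theorem [14, Ch. 12]: if a Markov kernel on $\mathbb R^n$ preserves bounded continuous functions, then any weak limit point of the time-averaged laws of the chain is stationary. The update (1) is continuous and the laws are tight by (12). So a stationary law exists, and by Fatou's lemma it satisfies $E\|y\|^p=O(\sigma_\varepsilon^p)$.

Run a stationary copy $(m'_k,w'_k)$ on the same data. Applying (11) to $v=m_k-m'_k$ and $\eta=w_k-w'_k$ shows that $\sum_kE\|w_k-w'_k\|^2<\infty$. Therefore $D_k$ converges to the stationary MSD.

*Step 3: The balance.* In the stationary state, put $v=m-w_*-\gamma\operatorname{sgn}(w_*)$ and $R_i=E[\xi_i^2]$. One update leaves $E[v_i^2]$ unchanged, and the noise adds $\mu\delta\sigma_\varepsilon^2$ to (10). Hence

$$2E[v_i\xi_i]=\mu(D_\infty+2R_i)+\delta\sigma_\varepsilon^2.\tag{13}$$

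Since $v_i\xi_i\ge\xi_i^2$, summing (13) over all taps proves the LMS bound.

For a zero tap, $v_i\xi_i=\xi_i^2+\gamma|\xi_i|$, so (13) gives $E|\xi_i|=O(\sigma_\varepsilon^2)$. By Hölder's inequality,

$$R_i\le(E|\xi_i|)^{\frac{p-2}{p-1}}(E|\xi_i|^p)^{\frac1{p-1}}=o(\sigma_\varepsilon^2).$$

For a nonzero tap, $v_i=y_i$, which equals $\xi_i$ unless $|y_i|>|w_{*,i}|$. Thus

$$0\le E[v_i\xi_i]-R_i\le|w_{*,i}|^{2-p}E|y_i|^p=o(\sigma_\varepsilon^2).$$

Summing (13) over the $s$ nonzero taps now gives $2D_\infty=\mu(s+2)D_\infty+\delta\sigma_\varepsilon^2s+o(\sigma_\varepsilon^2)$, which is (9). ∎

## V. Counterexamples

### A. Wide-sense stationarity does not ensure a limit

Take $n=1$ and $\delta=\gamma=w_*=1$. Let all inputs and noises be independent and symmetric, with $\varepsilon_k=\pm1$. If $k$ is not a power of 2, let $|x_k|=1$ with probability $1/2$. If $k$ is a power of 2, let $|x_k|=2$ with probability $1/8$. Otherwise let $x_k=0$. The input is white and wide-sense stationary with $C=1/2$, so $\delta<1/\lambda_{\max}$.

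An input with $|x_k|=1$ gives $m_{k+1}=c_k+1\pm1$, with a fair sign. Between consecutive powers of 2, the first plus sign makes $c=1$, and each later nonzero input makes $m$ uniform on $\{1,3\}$. So along $k=2^j$ the law of $m_k$ tends to this uniform law in total variation, and $E[c_k]\to1$.

An input with $|x_k|=2$ sends $m=1$ to $3$ or $7$, and $m=3$ to $1$ or $-3$, with equal probabilities. Hence $E[c_{k+1}]\to15/16$ along $k=2^j$. By (4),

$$E[\xi_{k+1}]-\tfrac12E[\xi_k]\to\tfrac1{16}$$

along these times, so $E[w_k]$ does not converge to $w_*$.

### B. Sparsity does not enlarge the mean-square stability range

Theorem 2 of [2] allows all $\mu<2/(s+2)$. However, in the setting of Section IV-B, $D_k\to\infty$ for every threshold as soon as $\mu>2/(n+2)$.

Indeed, $\kappa$ is then negative. Since $\xi_k-m_k$ is bounded, (10) gives

$$E[\|m_{k+1}\|^2\mid m_k]\ge(1-\kappa)\|m_k\|^2-O(1+\|m_k\|).$$

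So there are constants $\beta>1$ and $K$ with $E[\|m_{k+1}\|^2-K\mid m_k]\ge\beta(\|m_k\|^2-K)$. By Jensen's inequality, $E[\max(\|m_k\|^2-K,0)]$ grows by at least the factor $\beta$ at each step. It is positive at $k=2$, because $m_2=\delta f_1x_1$ is unbounded.

The error term in (9) is also necessary. For $w_*=0$ the leading term vanishes, whereas (13) forces $D_\infty>0$ at every threshold.

## VI. Conclusion

Treating shrinkage as a bounded additive term reduces the absence of bias in OLBI to the LMS recursion and a telescoping sum, for all $0<\delta<2/\lambda_{\max}$. The ordinary limit of the mean requires more than wide-sense stationarity. For i.i.d. data, we established it on the whole range when the input has a density with the origin in its support, and at smaller steps under moment conditions alone. We have not determined whether it exists on the whole range for every i.i.d. input. We also showed that the MSD formula of [2] is the exact small-noise asymptotic throughout the mean-square stability range of LMS.
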